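\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\vp}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title[Exact shift-invariant bounds on differences of means]{Exact shift-invariant
bounds on the difference between the arithmetic mean and a power mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

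\begin{abstract}
Let $X$ be a nondegenerate nonnegative random variable with
$\E X^{\max(r,1)}<\infty$, and let $D_r$ be its arithmetic mean minus its power
mean of order $r$. Pinelis bounded $D_0=\E X-\exp\E\ln X$ in terms of the
variance $V$ of $\sqrt X$ and the mean square distances $E$ and $F$ from
$\sqrt X$ to the lower and upper ends of its support. For $0\le r\le3/2$, we
determine the best bounds on $D_r$ that depend only on the law of
$\sqrt X-\E\sqrt X$. One is explicit; the other requires at most the unique root
of a scalar equation. In particular,
$D_0\le\max\big(2V,\,E-\exp\E\ln(\sqrt X-\sqrt m\,)^2\big)$, where $m$ is the
essential infimum of $X$. The explicit bound fails for $r<0$ and for $r>3/2$.
For every real $r$, we find in closed form the exact bounds on $D_r$ given $V$,
$E$, and $F$ jointly. If $\sqrt X$ has finite skewness, then one of these bounds
(the lower one when $r=0$) is refined to an exact bound involving the skewness.
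\end{abstract}

\maketitle

\section{Summary and discussion}

For real $r$, let $\X_r$ be the class of nondegenerate nonnegative random
variables (r.v.'s) $X$ with $\E X^{r\vee1}<\infty$; the symbols $\vee$ and
$\wedge$ stand for maximum and minimum. For $X\in\X_r$ put
\[
P_r(X):=(\E X^r)^{1/r}\ \ (r\ne0),\qquad P_0(X):=\exp\E\ln X,\qquad
D_r(X):=\E X-P_r(X),
\]
with $P_r(X):=0$ if $r\le0$ and the expectation defining $P_r(X)$ is infinite.
Let $m$ and $M\le\infty$ be the lower and upper ends of the support of $X$, and
let
\[
V:=\Var\sqrt X,\qquad X^\circ:=(\sqrt X-\sqrt m\,)^2,\qquad
E:=\E X^\circ,\qquad F:=\E(\sqrt M-\sqrt X\,)^2 .
\]
Pinelis \cite[Theorem~1]{pinelis} proved that
\begin{equation}\label{eq:old}
(2V)\wedge\frac{FV}{F-V}\le D_0(X)\le(2V)\vee E,
\end{equation}
where the fraction means $V$ if $F=\infty$. He also showed that the lower bound
is the best possible function of $(V,F)$, and the upper bound is the best
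possible function of $(V,E)$.

The results below strengthen both inequalities and extend them to other power
means. For the geometric mean they imply
\begin{equation}\label{eq:new}
(2V)\wedge\frac{2V}{1+\ga/\sqrt{\ga^2+4}}\le D_0(X)
\le(2V)\vee\big(E-\exp\E\ln X^\circ\big),
\end{equation}
where $\ga$ is the skewness of $\sqrt X$, assumed finite for the first
inequality. Each bound in \eqref{eq:new} is at least as good as its counterpart
in \eqref{eq:old}. All four bounds are \emph{shift-invariant}, meaning that they
depend only on the law of $\sqrt X-\E\sqrt X$. Among all shift-invariant upper
bounds, the one in \eqref{eq:new} turns out to be the smallest for every $X$.

Since $D_{1/2}(X)=V$ and $D_1(X)=0$, \emph{we assume from now on that
$r\notin\{1/2,1\}$}. Upper and lower bounds exchange roles when $1/2<r<1$, and to
account for this we set
\[
\vp:=\sign\big((2r-1)(r-1)\big).
\]
Thus $\vp=1$ for the geometric mean. Given $X\in\X_r$, put
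\[
U:=\frac{\sqrt X-\E\sqrt X}{\sqrt V},\qquad
\al:=\sqrt{\frac V{E-V}},\qquad \be:=\sqrt{\frac{F-V}V},\qquad
\ga:=\E U^3\in(-\infty,\infty].
\]
The ends of the support of $U$ are then $-1/\al$ and $\be$. Define
\[
\psi_U(t):=D_r\big((U+t)^2\big)\quad\text{for }1/\al\le t<\infty,\qquad
\psi_U(\infty):=2-2r .
\]
By homogeneity,
\begin{equation}\label{eq:hom}
D_r(X)=V\psi_U\big(\E\sqrt X/\sqrt V\big)\quad\text{and}\quad
D_r(X^\circ)=V\psi_U(1/\al).
\end{equation}
Three propositions about $\psi_U$ lead up to the main theorems.

\begin{proposition}\label{prop:1}
For $X\in\X_r$, the function $\psi_U$ is smooth on $(1/\al,\infty)$ and
continuous on $[1/\al,\infty]$. Whether or not $\ga$ is finite,
\begin{equation}\label{eq:asymp}
\lim_{t\to\infty}t\,\big(\psi_U(t)-(2-2r)\big)=-\tfrac23\,(2r-1)(r-1)\,\ga .
\end{equation}
\end{proposition}

For $0<\theta<\infty$, let $Z_\theta$ take the values $-1/\theta$ and $\theta$
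with probabilities $p_\theta:=\theta^2/(1+\theta^2)$ and $1-p_\theta$. It has mean
$0$, variance $1$, and third moment $\theta-1/\theta$. Write
$g_\theta:=\psi_{Z_\theta}$, so that
\[
g_\theta(t)=1+t^2-\big(p_\theta(t-1/\theta)^{2r}
+(1-p_\theta)(t+\theta)^{2r}\big)^{1/r}\qquad(r\ne0,\ t>1/\theta).
\]
For $r\ne0$ and $\theta\ne1$, put
\[
t_\theta:=\frac1\theta+\frac{\theta+1/\theta}{\theta^{2/r}-1},\qquad
\kappa(\theta):=1+\frac{\sinh((1-2r)h)}{\sinh h}\quad\text{with }
h=\frac{\ln\theta}r,
\]
and let $\kappa(1):=2-2r$. Monotonicity is understood in the strict sense
throughout.

\begin{proposition}\label{prop:2}
If $r=0$ and $\theta=1$, then $g_\theta\equiv2$. Otherwise, on
$[1/\theta,\infty]$ the function $\vp g_\theta$
\begin{itemize}
\item[(i)] decreases, if $r\ge0$ and $\theta\le1$;
\item[(ii)] increases, if $r\le0$ and $\theta\ge1$;
\item[(iii)] decreases up to $t_\theta$ and then increases, if $r>0$ and
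$\theta>1$;
\item[(iv)] increases up to $t_\theta$ and then decreases, if $r<0$ and
$\theta<1$.
\end{itemize}
In cases \textup{(iii)} and \textup{(iv)}, $g_\theta(t_\theta)=\kappa(\theta)$.
\end{proposition}

Outside the range $0\le r\le3/2$, the two endpoint values of a general $\psi_U$
bound it neither from above nor from below.

\begin{proposition}\label{prop:3}
If $r<0$ or $r>3/2$, then each of the inequalities
\[
D_r(X)>\big((2-2r)V\big)\vee D_r(X^\circ),\qquad
D_r(X)<\big((2-2r)V\big)\wedge D_r(X^\circ)
\]
holds for some $X\in\X_r$.
\end{proposition}

Inside that range, $\psi_U$ changes direction at most once, whatever the law of
$U$ may be.

\begin{theorem}\label{th:1}
Let $0\le r\le3/2$ and $X\in\X_r$. Unless $r=0$ and $U$ has the law of $Z_1$,
there is a unique $t_*\in[1/\al,\infty]$ such that $\vp\psi_U$ decreases on
$[1/\al,t_*]$ and increases on $[t_*,\infty]$. This point is the only possible
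zero of $\psi_U'$ in $(1/\al,\infty)$, and $t_*=\infty$ if and only if $\ga\le0$.

With $t_*:=\infty$ in the excepted case, one always has
\begin{equation}\label{eq:main}
\vp V\psi_U(t_*)\le\vp D_r(X)\le
\big(\vp(2-2r)V\big)\vee\big(\vp D_r(X^\circ)\big).
\end{equation}
These bounds are the infimum and supremum of $\vp D_r(X')$ over all $X'\in\X_r$
for which $\sqrt{X'}-\E\sqrt{X'}$ has the law of $\sqrt X-\E\sqrt X$.
\end{theorem}

For $r=0$, the upper bound in \eqref{eq:main} is that of \eqref{eq:new}. In this
case the equation $\psi_U'(t)=0$ reads $AH=G^2$, where $A$, $G$, and $H$ are the
arithmetic, geometric, and harmonic means of $U+t$; see \eqref{eq:psi'}.

The second theorem uses only three or four parameters of the law, and its bounds
are explicit for all $r$. For $\al\le\theta<\infty$, let
\[
S(\theta):=\max_{1/\al\le t\le\infty}\vp g_\theta(t),\qquad
I(\theta):=\min_{1/\al\le t\le\infty}\vp g_\theta(t).
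\]
By Proposition~\ref{prop:2}, these are the largest and the smallest of the numbers
\[
\vp(2-2r),\qquad \vp g_\theta(1/\al),\qquad \vp\kappa(\theta),
\]
the third being included only when $r\ln\theta>0$ and $t_\theta>1/\al$. Also let
$I(\infty):=\vp$ if $r<1$ and $I(\infty):=-\infty$ if $r>1$.

\begin{theorem}\label{th:2}
Let $r$ be any real number other than $1/2$ and $1$, and let $X\in\X_r$. Let
$\CC$ consist of the r.v.'s in $\X_r$ having the same $V$, $E$, and $F$ as $X$.
Then
\begin{equation}\label{eq:VEF}
\sup_{\CC}\vp D_r=VS(\al),\qquad \inf_{\CC}\vp D_r=VI(\be).
\end{equation}
Suppose further that $\ga<\infty$, and let $\CC_\ga$ consist of the members of
$\CC$ having the same $\ga$ as $X$. Then $\eta:=\big(\ga+\sqrt{\ga^2+4}\,\big)/2$
lies in $[\al,\be]$, and
\begin{equation}\label{eq:skew}
\inf_{\CC_\ga}\vp D_r=VI(\eta)\ \text{ if }r\le3/2,\qquad
\sup_{\CC_\ga}\vp D_r=VS(\eta)\ \text{ if }r\ge3/2 .
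\end{equation}
\end{theorem}

\begin{remark}\label{rem:geom}
Let $r=0$. Then $VS(\al)=(2V)\vee E$ and, for $\al\le\theta<\infty$,
\begin{equation}\label{eq:I0}
\begin{aligned}
VI(\theta)&=(2V)\wedge\Big[E-V\Big(\frac1\al-\frac1\theta\Big)^{2p_\theta}
\Big(\frac1\al+\theta\Big)^{2-2p_\theta}\Big]\\
&\ge(2V)\wedge\big(V(1+\theta^{-2})\big).
\end{aligned}
\end{equation}
The inequality follows from Proposition~\ref{prop:2}, since
$g_\theta(1/\theta)=1+\theta^{-2}$. It is an equality if $\theta=\al$ and is
strict if $\theta>\al\vee1$. The last expression in \eqref{eq:I0} is the lower
bound in \eqref{eq:old} when $\theta=\be$, and the lower bound in \eqref{eq:new}
when $\theta=\eta$. Since $\al=\be$ for two-point laws and $I(\infty)=1$,
formula \eqref{eq:VEF} contains \eqref{eq:old} together with its exactness.

If the support of $X$ has more than two points, then $\al<\be$, and
$\al<\eta<\be$ when $\ga<\infty$ (Lemma~\ref{lem:3}). For such $X$ with $F>2V$,
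the lower bound in \eqref{eq:old} is therefore strictly improved by
\eqref{eq:VEF} when $F<\infty$, and by \eqref{eq:new} when $\ga<\infty$. The
upper bound in \eqref{eq:old} is strictly improved precisely when $E>2V$ and
$\E\ln X^\circ>-\infty$. In the remaining cases, which include all $X$ with
finite support, Theorem~\ref{th:1} shows that it admits no shift-invariant
improvement.
\end{remark}

The gain can be large. If $\sqrt X$ is uniform on an interval, then
\eqref{eq:old} places $D_0(X)/V$ in $[4/3,4]$, while \eqref{eq:new} places it in
$[2,\,4-12e^{-2}]\subset[2,\,2.38]$. If $\sqrt X-\sqrt m$ has a gamma law with
shape parameter $k\ge1$, then \eqref{eq:old} and \eqref{eq:new} give, respectively,
\[
1\le\frac{D_0(X)}V\le k+1\qquad\text{and}\qquad
\frac2{1+1/\sqrt{k+1}}\le\frac{D_0(X)}V\le2 ;
\]
the last bound uses the classical inequality $\Gamma'(k)/\Gamma(k)>\ln(k-1/2)$.

As an illustration with $r\ne0$, take $r=-1$. Then
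$\kappa(\theta)=(\theta+1/\theta)^2$, and \eqref{eq:VEF} yields, for all
$X\in\X_{-1}$, the following analogue of \eqref{eq:old} for the harmonic mean:
\[
(4V)\wedge\frac{FV}{F-V}\le\E X-\frac1{\E X^{-1}}\le
\begin{cases}4V&\text{if }E\le2V,\\ E^2/(E-V)&\text{if }E>2V.\end{cases}
\]

Bounds in terms of $\Var\sqrt X$ were studied before \cite{pinelis} by Aldaz. For
finitely many numbers with smallest weight $w$, he proved $D_0\ge V$ in
\cite{aldaz09} and the sharp inequalities $V/(1-w)\le D_0\le V/w$ in
\cite{aldaz12}. Another line of work uses $\Var X$, together with the ends of the
support \cite{cartwright-field,gao} or with the mean \cite{rodin,timpanaro}.
Those bounds, some of which cover power means, are not shift-invariant and so lie
outside the optimality statements made here. For best constants in other ratios
of differences of means of $n$ numbers, see \cite{aliyev,aliyev26}. The present
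method extends the inequalities of \cite{aldaz12} to the other power means.

\begin{corollary}\label{cor}
Let $r\notin\{0,1/2,1\}$ and $n\ge2$. Fix positive weights $w_1,\dots,w_n$ with
sum $1$ and minimum $w$. Put
\[
a:=\begin{cases}\big(1-(1-w)^{1/r-1}\big)/w&\text{if }r>0,\\
1/(1-w)&\text{if }r<0,\end{cases}
\qquad b:=\kappa\big(\sqrt{1/w-1}\,\big).
\]
Let $X$ have the law $\sum_iw_i\delta_{x_i}$. Over all nonconstant
$(x_1,\dots,x_n)\in[0,\infty)^n$, the infimum of $D_r(X)/V$ is $a\wedge b$ and the
supremum is $a\vee b$.
\end{corollary}

The proof of Theorem~\ref{th:2} follows the plan of \cite{pinelis}: pass to a
two-point law and then vary the shift. The first step is a classical comparison
of Markov--Krein type \cite{karlin-studden}, proved directly in
Lemma~\ref{lem:3}. The second is Proposition~\ref{prop:2}, whose case $r=0$ is due
to Pinelis. For Theorem~\ref{th:1} the law of $U$ must be kept fixed, so the
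comparison is applied instead to $\psi_U''$ at a zero of $\psi_U'$. At such a
point the relevant generalized moments are matched by an explicit two-point law.
For other results on means under a common shift of their arguments, see
\cite{hoehn-niven,qi}.

\section{Proofs}

Throughout, $s:=2r$, so that $s\notin\{1,2\}$ and $\vp=\sign((s-1)(s-2))$. Put
\[
\ell(y):=\frac{y^s-1}s,\quad\Lambda(x):=(1+sx)^{2/s}\quad(s\ne0);\qquad
\ell(y):=\ln y,\quad\Lambda(x):=e^{2x}\quad(s=0).
\]
Then $\ell'(y)=y^{s-1}$ and $\Lambda'=2\Lambda^{1-r}>0$ on the range of $\ell$.
For $Y$ positive and bounded away from $0$ we have
$P_r(Y^2)=\Lambda(\E\ell(Y))$. Hence
\begin{equation}\label{eq:psi}
\psi_U(t)=1+t^2-\Lambda\big(\E\ell(U+t)\big)\qquad(1/\al<t<\infty).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
For $t>1/\al$, the r.v.\ $U+t$ is bounded away from $0$, and
$\E|U|^{s\vee2}<\infty$. So \eqref{eq:psi} can be differentiated under the
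expectation any number of times. Continuity at $1/\al$ follows by monotone
convergence.

By Taylor's formula, for $x>-1$,
\begin{align*}
\ell(1+x)&=x+(s-1)x^2\int_0^1(1-y)(1+xy)^{s-2}\,dy\\
&=x+\frac{s-1}2\,x^2+\frac{(s-1)(s-2)}2\,x^3\int_0^1(1-y)^2(1+xy)^{s-3}\,dy .
\end{align*}
Let $\lambda(t):=\E\ell(1+U/t)$. For $t\ge1\vee(2/\al)$ and $0\le y\le1$ we have
$1/2\le1+yU/t\le1+|U|$. The first expansion and dominated convergence thus give
$t^2\lambda(t)\to(s-1)/2$ as $t\to\infty$. The second expansion gives
\[
t\Big(t^2\lambda(t)-\frac{s-1}2\Big)\longrightarrow\frac{(s-1)(s-2)}6\,\ga .
\]
Here dominated convergence applies if $s\ge3$. If $s<3$, we use monotone
convergence on $\{U>0\}$ and bounded convergence on $\{U\le0\}$. Finally,
$\Lambda(x)=1+2x+O(x^2)$ near $0$, so that
\[
\psi_U(t)=1+t^2-t^2\Lambda(\lambda(t))=1-2t^2\lambda(t)+O(t^{-2}).
\]
This proves both the continuity at $\infty$ and \eqref{eq:asymp}.
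\end{proof}

The critical points of $\psi_U$ are handled by the next two lemmas. Let $\LL$ be
the linear span of the functions $1$, $y$, $y^{s-1}$, $\ell(y)$ on $(0,\infty)$.

\begin{lemma}\label{lem:1}
\textup{(a)} A member of $\LL$ can be chosen with arbitrary values at four given
points, or with arbitrary values and first derivatives at two given points.

\textup{(b)} If $s<3$ and $0<u<v$, then for some $L\in\LL$ the function
$R(y):=(1-s)y^{s-2}-L(y)$ vanishes at $u$ and $v$ and satisfies $\vp R>0$ elsewhere
on $(0,\infty)$.
\end{lemma}

\begin{proof}
If $L(y)=c_0+c_1y+c_2y^{s-1}+c_3\ell(y)$, then
\[
L''(y)=(s-1)\,y^{s-3}\big((s-2)c_2+c_3y\big).
\]
Suppose $L$ has four zeros, counted with multiplicity. By Rolle's theorem $L''$
has two, so $c_2=c_3=0$, and then $c_0=c_1=0$. Both linear systems in (a) are
therefore nonsingular.

For (b), use (a) to choose $L$ so that $R$ and $R'$ vanish at $u$ and $v$. Then
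$R''$ vanishes at some points $y_1<y_2$ of $(u,v)$. Also, $R''(y)=y^{s-4}Q(y)$,
where $Q$ is a polynomial of degree at most $2$, and $Q(0)=(s-1)(s-2)(3-s)$ has the
sign $\vp$. Hence $Q(y)=B(y-y_1)(y-y_2)$ with $\vp B>0$. Thus $\vp R$ is strictly
convex on $(0,y_1]$ and on $[y_2,\infty)$, and so it is positive there except at
its double zeros $u$ and $v$. On $[y_1,y_2]$ it is concave with positive end
values, hence positive.
\end{proof}

For $h>0$, let $W_h$ be a r.v.\ with
$\P(W_h=e^{\pm h})=e^{\mp rh}/(2\cosh rh)$. Then
\begin{equation}\label{eq:Wh}
\E W_h^x=\frac{\cosh((x-r)h)}{\cosh rh}\ \text{ for real }x,\qquad
\E\ell(W_h)=0,\qquad \E W_h=\E W_h^{s-1}.
\end{equation}

\begin{lemma}\label{lem:2}
Let $X\in\X_r$ and $1/\al<t<\infty$. Put $\Phi(t):=P_r((U+t)^2)$ and
$W:=(U+t)/\sqrt{\Phi(t)}$. Then
\begin{equation}\label{eq:psi'}
\psi_U'(t)=2\sqrt{\Phi(t)}\,\big(\E W-\E W^{s-1}\big).
\end{equation}
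If $\psi_U'(t)=0$, then there is $h>0$ such that $\E L(W)=\E L(W_h)$ for all
$L\in\LL$, and
\begin{equation}\label{eq:psi''}
\tfrac12\psi_U''(t)=J(h)+(1-s)\big(\E W^{s-2}-\E W_h^{s-2}\big),
\end{equation}
where
\[
J(h):=\frac{\sinh h}{\cosh^2rh}\,\big[(1-s)\sinh h-\sinh((1-s)h)\big].
\]
Moreover, $\sign J(h)=\vp\sign r$.
\end{lemma}

\begin{proof}
Since $\Lambda'=2\Lambda^{1-r}$, we have
\begin{align*}
\Phi'&=2\Phi^{1-r}\E(U+t)^{s-1}=2\sqrt\Phi\,\E W^{s-1},\\
\Phi''&=2(2-s)\big(\E W^{s-1}\big)^2+2(s-1)\E W^{s-2}.
\end{align*}
As $\psi_U(t)=1+t^2-\Phi(t)$ and $t=\sqrt\Phi\,\E W$, this gives \eqref{eq:psi'}.

Suppose now that $\E W=\E W^{s-1}=:k$. The normalization of $W$ means that
$\E\ell(W)=0$. Since $W$ is nondegenerate, Jensen's inequality gives $k>1$ if
$s<1$ and $0<k<1$ if $s>1$. The continuous function
$h\mapsto\E W_h=\cosh((1-r)h)/\cosh rh$ tends to $1$ as $h\downarrow0$. As
$h\to\infty$, it tends to $\infty$ if $s<1$ and to $0$ if $s>1$. So $\E W_h=k$
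for some $h>0$. By \eqref{eq:Wh}, all four functions spanning $\LL$ then have the
same expectation at $W$ as at $W_h$.

Next, $\frac12\psi_U''(t)=1-(2-s)k^2+(1-s)\E W^{s-2}$, while by \eqref{eq:Wh}
\begin{align*}
&2\cosh^2(rh)\,\big[1-(2-s)k^2+(1-s)\E W_h^{s-2}\big]\\
&\quad=1+\cosh sh-(2-s)\big[1+\cosh((2-s)h)\big]\\
&\qquad\quad+(1-s)\big[\cosh2h+\cosh((2-s)h)\big]\\
&\quad=(1-s)(\cosh2h-1)+\cosh sh-\cosh((2-s)h)\\
&\quad=2\sinh h\,\big[(1-s)\sinh h-\sinh((1-s)h)\big].
\end{align*}
This proves \eqref{eq:psi''}. Finally, the function
$x\mapsto x\sinh h-\sinh xh$ is odd, strictly concave on $[0,\infty)$, and zero at
$0$ and $1$. It therefore has the sign of $x(1-x^2)$, which at $x=1-s$ equals
$s(s-1)(s-2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Take $U=Z_\theta$ and $t>1/\theta$, and put $u:=t-1/\theta$, $v:=t+\theta$. We
claim that
\begin{equation}\label{eq:crit}
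g_\theta'(t)=0\iff(v/u)^r=\theta^2 .
\end{equation}
If $g_\theta'(t)=0$, take $h$ from Lemma~\ref{lem:2}. The supports of $W$ and
$W_h$ together contain at most four points, so by Lemma~\ref{lem:1}(a) the two
laws coincide. Comparing values and probabilities gives $v/u=e^{2h}$ and
$\theta^2=e^{2rh}$. Conversely, let $(v/u)^r=\theta^2$ and define $h$ by
$e^{2h}=v/u$. Then $(Z_\theta+t)/\sqrt{uv}$ has the law of $W_h$. Since
$P_r(W_h^2)=1$, so does $W$, and $g_\theta'(t)=0$ by \eqref{eq:Wh} and
\eqref{eq:psi'}. This proves \eqref{eq:crit}.

If $r=0$ and $\theta=1$, then \eqref{eq:crit} shows that $g_\theta$ is constant,
with the value $g_\theta(\infty)=2$. Exclude this case. As $t$ runs over
$(1/\theta,\infty)$, the ratio $v/u$ decreases from $\infty$ to $1$. Hence
$g_\theta$ has the single critical point $t_\theta$ if $r\ln\theta>0$, and none
otherwise.

At $t_\theta$ we have $h=(\ln\theta)/r$, and $\vp g_\theta''(t_\theta)=2\vp J(h)$
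has the sign of $r$. This gives (iii) and (iv). Further,
\[
\E W_h^2-1=\frac{2\sinh h\,\sinh((1-r)h)}{\cosh rh},\qquad
\Var W_h=\frac{\sinh^2h}{\cosh^2rh},
\]
so that, by homogeneity,
\[
g_\theta(t_\theta)=\frac{\E W_h^2-1}{\Var W_h}
=\frac{2\sinh((1-r)h)\cosh rh}{\sinh h}=\kappa(\theta).
\]

In cases (i) and (ii) there is no critical point, so $g_\theta$ is monotone. For
$\theta\ne1$ the direction is given by \eqref{eq:asymp} with
$\ga=\theta-1/\theta$. For $\theta=1$ it is found by letting $\theta\uparrow1$ if
$r>0$ and $\theta\downarrow1$ if $r<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:3}]
Here $\vp=1$. By parts (iv) and (iii) of Proposition~\ref{prop:2}, r.v.'s of the
form $(Z_\theta+t_\theta)^2$ give the first inequality for $r<0$ and the second
for $r>3/2$.

Let $r<0$. Fix $t>1/2$ with $1+t^2>2-s$. Let $Y_\delta$ equal $0$ with probability
$\delta$ and otherwise be distributed as $Z_2+t$. For $X:=(Y_\delta+1)^2$ we have
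$X^\circ=Y_\delta^2$ and $P_r(X^\circ)=0$. Hence, as $\delta\downarrow0$,
\[
V\to1,\qquad D_r(X^\circ)\to1+t^2>2-s,\qquad D_r(X)\to g_2(t+1)<2-s,
\]
the last inequality by Proposition~\ref{prop:2}(ii). So the second inequality of
the proposition holds for small $\delta$.

Let $r>3/2$, that is, $s>3$. The r.v.\ $Y:=Z_{1/2}+2$ is nonnegative and has an
atom at $0$. For $c\ge0$ put
\[
\chi(c):=\E(Y+c)^2-\big(\E(Y+c)^s+K\big)^{1/r},
\]
where $K>0$ is fixed so large that $\chi(0)<2-s$. As $c\to\infty$, we have
$\chi(c)=g_{1/2}(c+2)+O(c^{2-s})$, and $c^{2-s}=o(1/c)$. Since
$\E Z_{1/2}^3<0$, it follows from \eqref{eq:asymp} that $\chi(c)>2-s$ for some
$c>0$; fix such a $c$. For large $N$, let $Y_N$ equal $N$ with probability
$KN^{-s}$ and otherwise be distributed as $Y$. For $X:=(Y_N+c)^2$ we have
$X^\circ=Y_N^2$ and, as $N\to\infty$,
\[
V\to1,\qquad D_r(X^\circ)\to\chi(0),\qquad D_r(X)\to\chi(c).
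\]
So the first inequality holds for large $N$.
\end{proof}

Both theorems use the following comparison with two-point laws. Note that $\eta$
is the positive solution of $\eta-1/\eta=\ga$.

\begin{lemma}\label{lem:3}
Let $X\in\X_r$. Then $\al\le\be$, and $\al\le\eta\le\be$ if $\ga<\infty$. These
inequalities are strict if $\supp U$ has more than two points. On
$[1/\al,\infty]$,
\begin{itemize}
\item[(a)] $\vp\psi_U\le\vp g_\al$;
\item[(b)] $\vp\psi_U\ge\vp g_\theta$ whenever $\be\le\theta<\infty$;
\item[(c)] if $\ga<\infty$, then $\vp\psi_U\ge\vp g_\eta$ for $r\le3/2$ and
$\vp\psi_U\le\vp g_\eta$ for $r\ge3/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Under the respective assumptions of (a), (b), and (c), put
\begin{gather*}
\pi_a(x):=(x+1/\al)(x-\al)^2,\qquad \pi_b(x):=(x+1/\theta)^2(x-\theta),\\
\pi_c(x):=(x+1/\eta)^2(x-\eta)^2 .
\end{gather*}
On $\supp U$ we have $\pi_a\ge0$, $\pi_b\le0$, and $\pi_c\ge0$. Also,
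\[
\E\pi_a(U)=\ga-(\al-1/\al),\qquad \E\pi_b(U)=\ga-(\theta-1/\theta).
\]
If $\ga<\infty$, these identities (the second with $\theta=\be$, when
$\be<\infty$) give $\al\le\eta\le\be$. Equality is possible only if $U$ is
supported by the two zeros of $\pi_a$ or $\pi_b$. If $\ga=\infty$, then
$\be=\infty>\al$.

By continuity, it suffices to prove (a)--(c) at $t\in(1/\al,\infty)$. The function
$\phi(x):=\ell(x+t)$ is smooth on $[-1/\al,\infty)$, and this interval contains
the zeros of all three polynomials. On it, $\vp\phi'''>0$, and $\vp\phi^{(4)}$ has
the sign of $s-3$.

Let $(\pi,Z)$ be one of the pairs $(\pi_a,Z_\al)$, $(\pi_b,Z_\theta)$,
$(\pi_c,Z_\eta)$, and let $j:=\deg\pi$. Let $T$ be the polynomial of degree less
than $j$ that interpolates $\phi$ at the zeros of $\pi$, with multiplicities. The
moments of $U$ and $Z$ of orders less than $j$ agree, so
$\E T(U)=\E T(Z)=\E\phi(Z)$. By the remainder formula for Hermite interpolation,
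for each $x\ge-1/\al$ there is $\xi\ge-1/\al$ with
\[
\phi(x)-T(x)=\phi^{(j)}(\xi)\,\pi(x)/j!\,.
\]
Thus $\vp\big(\E\phi(U)-\E\phi(Z)\big)$ is nonnegative in case (a) and nonpositive
in case (b). In case (c) it is nonpositive for $s\le3$ and nonnegative for
$s\ge3$. Now apply \eqref{eq:psi}, recalling that $\Lambda$ increases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
In the excepted case $\psi_U\equiv2$, and the claims follow from \eqref{eq:hom}.
In all other cases we show that, for $1/\al<t<\infty$,
\begin{equation}\label{eq:key}
\psi_U'(t)=0\ \Longrightarrow\ \vp\psi_U''(t)>0 .
\end{equation}
Let $\psi_U'(t)=0$, and take $W$ and $h$ from Lemma~\ref{lem:2}. If $s=3$, then
$y^{s-2}=y$ belongs to $\LL$, and \eqref{eq:psi''} gives
$\vp\psi_U''(t)=2\vp J(h)>0$. If $0\le s<3$, take $R$ from Lemma~\ref{lem:1}(b)
with $u=e^{-h}$ and $v=e^h$. Since $\E L(W)=\E L(W_h)$ and $R(W_h)=0$, formula
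\eqref{eq:psi''} becomes
\[
\tfrac12\,\vp\psi_U''(t)=\vp J(h)+\E\vp R(W).
\]
Both terms are nonnegative, and the first is positive if $r>0$. If $r=0$ and the
second term vanishes, then $W$ is supported by $\{e^{-h},e^h\}$. Because
$\E\ln W=0$, these values are equally likely, so $U$ has the law of $Z_1$. That is
the excepted case, and \eqref{eq:key} is proved.

By \eqref{eq:key}, each critical point of $\vp\psi_U$ is a strict local minimum.
If there were two, the maximum of $\vp\psi_U$ between them would be attained at an
interior point, contrary to \eqref{eq:key}. If there is exactly one, it is the
required $t_*$. If there is none, then $\vp\psi_U$ is monotone and $t_*$ is an end
of $[1/\al,\infty]$. In either case, monotonicity extends to the ends by
Proposition~\ref{prop:1}.

If $\ga>0$, then \eqref{eq:asymp} gives $\vp\psi_U(t)<\vp\psi_U(\infty)$ for large
$t$, so $t_*<\infty$. If $\ga\le0$, then $\eta\le1$, and Lemma~\ref{lem:3}(c) and
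Proposition~\ref{prop:2} give $\vp\psi_U\ge\vp g_\eta\ge\vp(2-2r)$. So in this case
$t_*=\infty$.

Thus $\vp\psi_U$ attains its minimum at $t_*$ and its maximum at $1/\al$ or
$\infty$. The r.v.'s $X'$ in the theorem are exactly those distributed as
$V(U+t)^2$ with $1/\al\le t<\infty$, and for them $D_r(X')=V\psi_U(t)$. In view of
\eqref{eq:hom} and the continuity of $\psi_U$ at $\infty$, this proves
\eqref{eq:main} and its exactness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
All members of $\CC$ have the same $\al$ and $\be$, and all members of $\CC_\ga$
have the same $\eta$. By \eqref{eq:hom} and Lemma~\ref{lem:3}, the right-hand
sides in \eqref{eq:VEF} and \eqref{eq:skew} are therefore valid bounds, except
possibly $VI(\be)$ when $\be=\infty$. That bound is trivial for $r>1$. For $r<1$ it
reads $\vp D_r\ge\vp D_{1/2}$, which holds because $P_r$ is nondecreasing in $r$.

To prove exactness, take a finite $\theta\in[\al,\be]$, a point
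$t\in(1/\al,\infty)$, and $\delta\in(0,1)$. Let the law of $U_\delta$ be the mixture
of the laws of $U$ and $Z_\theta$ with weights $\delta$ and $1-\delta$. Then
$U_\delta$ has mean $0$ and variance $1$, and the ends of its support are $-1/\al$
and $\be$. Hence $X_\delta:=V(U_\delta+t)^2$ belongs to $\CC$, and it belongs to
$\CC_\ga$ if $\theta=\eta$. By \eqref{eq:psi},
\[
D_r(X_\delta)\to Vg_\theta(t)\quad\text{as }\delta\downarrow0 .
\]
Since $g_\theta$ is continuous on $[1/\al,\infty]$, the choices $\theta=\al$,
$\theta=\be<\infty$, and $\theta=\eta$ show that the corresponding bounds are exact.

If $\be=\infty$, fix $t$ and let $\theta\to\infty$. Then $\E\ell(Z_\theta+t)$ tends
to $\ell(t)$ for $s<2$ and to $\infty$ for $s>2$. So $g_\theta(t)$ tends to $1$ or
$-\infty$, respectively; that is, $\vp g_\theta(t)\to I(\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $\nu:=\sqrt{1/w-1}\ge1$. Both ends of $\supp U$ carry mass at least $w$, so
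\[
1+\al^2=\E(U-\al)^2\ge w(\al+1/\al)^2,\qquad
1+\be^{-2}=\E(U+1/\be)^2\ge w(\be+1/\be)^2 .
\]
These inequalities mean that $\al\ge1/\nu$ and $\be\le\nu$.

By \eqref{eq:hom} and Lemma~\ref{lem:3}(b), $\vp D_r(X)/V$ is at least the minimum
of $\vp g_\nu$ on $[1/\nu,\infty]$. By Proposition~\ref{prop:2}, this minimum is
$\vp b$ if $r>0$ and $g_\nu(1/\nu)=1+\nu^{-2}=a$ if $r<0$.

In the other direction, $\vp D_r(X)/V\le S(\al)$. If $r<0$, then
\[
S(\al)=\kappa(\al\wedge1)\le\kappa(1/\nu)=b,
\]
because $\sinh((1-2r)h)/\sinh h$ is even and increases in $h>0$. Here $b$ is the
maximum of $g_{1/\nu}$. If $r>0$, then
$S(\al)=\big(\vp(2-2r)\big)\vee\big(\vp g_\al(1/\al)\big)$. With $c:=1/r-1$,
\[
g_\al(1/\al)=\frac{1-(1-p_\al)^c}{p_\al}=c\int_0^1(1-p_\al y)^{c-1}\,dy .
\]
Since $\sign(c(c-1))=\vp$, the quantity $\vp g_\al(1/\al)$ decreases in $\al$. It
is therefore at most $\vp g_{1/\nu}(\nu)=\vp a$. Also $\vp(2-2r)\le\vp a$, by
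Proposition~\ref{prop:2}(i). Hence $S(\al)\le\vp a$.

Thus $D_r(X)/V$ lies between $a$ and $b$, and each of these two numbers is a value
of $g_\nu$ or $g_{1/\nu}$, possibly at $\infty$. The atoms of $Z_\nu$ and of
$Z_{1/\nu}$ have masses $w$ and $1-w$. So the laws of $(Z_\nu+t)^2$ and
$(Z_{1/\nu}+t)^2$ can be realized with the given weights, and both constants are
best possible.
\end{proof}

\end{document}
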